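# A short proof of the convergence rate of the plug-in bandwidth matrix with unconstrained pilots

Claude

*Autonomous unpublished manuscript*

**Abstract** The plug-in selector of Chacón and Duong (2010) chooses the bandwidth matrix of a $d$-variate kernel density estimator with the help of unconstrained pilot matrices. Their main theorem gives it the relative rate of convergence $n^{-2/(d+6)}$ for densities with six bounded, continuous and square integrable derivatives. We give a short, self-contained proof. A change of scale replaces the matrix differential calculus, and convexity replaces the linearization of the selector. For the Gaussian kernel, one inequality for the empirical characteristic function replaces the bias and variance expansions. With the ideal pilot, whenever it exists, we obtain the rate under the original hypotheses. We also obtain it for the data-driven two-stage selector with Gaussian pilot kernel, provided that the data have a finite second moment. A counterexample shows that this moment condition cannot simply be omitted.

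**Keywords** Asymptotic MISE · Convexity · Empirical characteristic function · Pilot bandwidth matrix · Plug-in method

**Mathematics Subject Classification** 62G07 · 62G20

## 1 Introduction

A multivariate kernel density estimate depends on a matrix that fixes both the amount and the direction of smoothing. Given independent observations $\mathbf X_1,\dots,\mathbf X_n$ with density $f$ on $\mathbb R^d$, the estimator is

$$\hat f_{n\mathbf H}(\boldsymbol x)=n^{-1}\sum_{j=1}^nK_{\mathbf H}(\boldsymbol x-\mathbf X_j),\qquad K_{\mathbf H}(\boldsymbol x)=|\mathbf H|^{-1/2}K(\mathbf H^{-1/2}\boldsymbol x).$$

The bandwidth $\mathbf H$ belongs to the set $\mathcal F$ of symmetric positive definite $d\times d$ matrices. The kernel $K$ is a spherically symmetric density with $R(K)=\int K^2<\infty$ and variance matrix $m_2(K)\mathbf I_d$.

Plug-in selectors estimate the matrix $\mathbf H_{\rm AMISE}$ that minimizes the asymptotic mean integrated squared error. They require kernel estimates of functionals of $f$, and so they need pilot bandwidths. The univariate method of Sheather and Jones (1991) was carried to several dimensions, with scalar pilots, by Wand and Jones (1994) and Duong and Hazelton (2003). Chacón and Duong (2010), henceforth CD, let the pilots range over all of $\mathcal F$. Their analysis culminates in their Theorem 3, which states that for sufficiently smooth $f$ the selector has relative rate $n^{-2/(d+6)}$.

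In this paper we derive that rate for the two-stage Gaussian selector from three elementary lemmas. The first locates the pilot matrix. The second bounds the error of the functional estimate uniformly over the region where the pilot lies. The third transfers this error to the final bandwidth. The algorithm starts from the sample variance matrix, and we assume a finite second moment to control it. CD state no such condition, but we show that without any tail condition the conclusion is false for the data-driven selector. Their argument concerns the ideal, nonrandom pilot. That version we prove under their hypotheses alone, for every pilot kernel for which the ideal pilot exists.

Section 2 sets out the notation. Section 3 reviews the existing arguments and treats the optimal pilot. Section 4 states the main theorem, and Sect. 5 has some final remarks. The proofs are in the appendix, and Theorems 1–3 are numbered to match those of CD.

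## 2 Plug-in criteria

### 2.1 Derivative vectors and their Fourier form

We write $\otimes$ for the Kronecker product and $\mathsf D^{\otimes r}f\in\mathbb R^{d^r}$ for the vector of partial derivatives of order $r$. The norm $\|\cdot\|$ is Euclidean, with $\|\mathbf A\|=\|\operatorname{vec}\mathbf A\|$ for matrices. The standard normal density is $\phi$, and $\mathbf X$ has density $f$. Throughout, $r\ge2$ is even. The hypotheses of CD on the pilot kernel $L$ and on $f$ are the following.

- **(L$_r$)** $L$ is an even density with variance matrix $m_2(L)\mathbf I_d$. Its partial derivatives of orders $0,\dots,r$ are bounded, continuous and square integrable.
- **(D$_r$)** The partial derivatives of $f$ of orders $0,\dots,r+2$ are bounded, continuous and square integrable.

The functionals of interest and their estimators are

$$\boldsymbol\psi_r=\mathbb E\,\mathsf D^{\otimes r}f(\mathbf X),\qquad \hat{\boldsymbol\psi}_r(\mathbf G)=n^{-2}\sum_{j,l=1}^n\mathsf D^{\otimes r}L_{\mathbf G}(\mathbf X_j-\mathbf X_l),\quad \mathbf G\in\mathcal F.$$

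Let $\chi(\boldsymbol\omega)=\mathbb Ee^{i\boldsymbol\omega^T\mathbf X}$ and $\chi_n(\boldsymbol\omega)=n^{-1}\sum_je^{i\boldsymbol\omega^T\mathbf X_j}$. If $f$ has continuous, square integrable derivatives up to order $r$, Parseval's identity gives

$$\boldsymbol\psi_r=(2\pi)^{-d}\int(i\boldsymbol\omega)^{\otimes r}|\chi(\boldsymbol\omega)|^2\,d\boldsymbol\omega.\tag{1}$$

If $L=\phi$, Fourier inversion gives

$$\hat{\boldsymbol\psi}_r(\mathbf G)=(2\pi)^{-d}\int(i\boldsymbol\omega)^{\otimes r}e^{-\boldsymbol\omega^T\mathbf G\boldsymbol\omega/2}|\chi_n(\boldsymbol\omega)|^2\,d\boldsymbol\omega.\tag{2}$$

Call $\boldsymbol v\in\mathbb R^{d^{r+2}}$ *definite* if

$$(-1)^{r/2+1}(\boldsymbol w^{\otimes2}\otimes\boldsymbol u^{\otimes r})^T\boldsymbol v>0\quad\text{for all unit vectors }\boldsymbol u,\boldsymbol w\in\mathbb R^d.$$

By compactness of the sphere, the definite vectors form an open set. Under (D$_r$) this set contains $\boldsymbol\psi_{r+2}$. Indeed, by (1) the left side is then $(2\pi)^{-d}\int(\boldsymbol w^T\boldsymbol\omega)^2(\boldsymbol u^T\boldsymbol\omega)^r|\chi|^2d\boldsymbol\omega$, and $\chi\ne0$ near the origin.

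### 2.2 The AMISE and its estimate

For $\boldsymbol v\in\mathbb R^{d^4}$, put

$$P_n(\mathbf H;\boldsymbol v)=n^{-1}R(K)|\mathbf H|^{-1/2}+\tfrac14m_2(K)^2(\operatorname{vec}^T\mathbf H)^{\otimes2}\boldsymbol v.$$

The AMISE is $P_n(\cdot\,;\boldsymbol\psi_4)$. Its minimizer $\mathbf H_{\rm AMISE}$ over $\mathcal F$ exists and is unique, as Lemma 3 will show. The plug-in selector $\hat{\mathbf H}_{\rm PI}$ with pilot $\mathbf G$ minimizes $P_n(\cdot\,;\hat{\boldsymbol\psi}_4(\mathbf G))$ over $\mathcal F$.

## 3 Pilot estimation of density derivative functionals

### 3.1 The existing arguments

#### 3.1.1 The argument of Chacón and Duong (2010)

CD proceed in three steps. First they expand the bias and variance of $\hat{\boldsymbol\psi}_r(\mathbf G)$. Next they differentiate the squared asymptotic bias with respect to $\operatorname{vec}\mathbf G$, which involves commutation matrices and differentials of Kronecker powers of $\mathbf G^{-1/2}$. They find the order of the pilot by supposing it to be a power of $n$ and matching exponents. Finally they pass to $\hat{\mathbf H}_{\rm PI}$ by citing the linearization arguments of Wand and Jones (1994) and Duong and Hazelton (2005, Lemma 1). The mean squared error used in this last step is that of a nonrandom pilot.

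The extension to density derivatives by Chacón and Duong (2013) also rests on linearization and on the first two moments of the linearized criterion. The monograph of Chacón and Duong (2018) gives a general account of these selectors.

#### 3.1.2 Origins of the tools used here

Writing bandwidth criteria in terms of $\chi_n$ is an established device; see Chiu (1991, 1996) and, in several dimensions, Wu and Tsai (2004). In one dimension, Tenreiro (2003) analysed multistage functional estimators with random pilots, and Chacón and Tenreiro (2012) studied optimal bandwidths for such functionals. Separating a power of $n$ from a constant matrix is familiar for $\mathbf H_{\rm AMISE}$ (see Chacón et al. 2011).

Lemma 3 is an instance of the usual perturbation argument for strongly convex problems (see Bonnans and Shapiro 2000). The proof of Theorem 1 is the classical $U$-statistic calculation (Hoeffding 1948; Jones and Sheather 1991), which CD also follow. Our contribution consists of Lemmas 1 and 2 and the short route to the rate that they provide.

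### 3.2 Optimal pilot matrices

For $\boldsymbol v\in\mathbb R^{d^{r+2}}$, define

$$\boldsymbol b_{n,r}(\mathbf G;\boldsymbol v)=n^{-1}|\mathbf G|^{-1/2}(\mathbf G^{-1/2})^{\otimes r}\mathsf D^{\otimes r}L(0)+\tfrac12m_2(L)(\operatorname{vec}^T\mathbf G\otimes\mathbf I_{d^r})\boldsymbol v.$$

The ideal pilot $\mathbf G_{{\rm AMSE},r}$ of CD minimizes $\|\boldsymbol b_{n,r}(\cdot\,;\boldsymbol\psi_{r+2})\|$ over $\mathcal F$. This choice is motivated by the termwise expansion of $\mathrm{MSE}(\mathbf G)=\mathbb E\|\hat{\boldsymbol\psi}_r(\mathbf G)-\boldsymbol\psi_r\|^2$ below. We include the expansion in order to cover general pilot kernels. The proof for the two-stage selector does not use it.

**Theorem 1** *Assume* (L$_r$) *and* (D$_r$), *and let* $\mathbf G=\mathbf G_n\to0$ *be nonrandom. Then*

$$\mathbb E\hat{\boldsymbol\psi}_r(\mathbf G)-\boldsymbol\psi_r=\boldsymbol b_{n,r}(\mathbf G;\boldsymbol\psi_{r+2})+O(n^{-1})+o(\operatorname{tr}\mathbf G)$$

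*and* $\operatorname{tr}\operatorname{Var}\hat{\boldsymbol\psi}_r(\mathbf G)=\{1+o(1)\}\mathrm{AV}(\mathbf G)+o(n^{-1})$, *where, with* $\psi_0=\int f^2$,

$$\mathrm{AV}(\mathbf G)=4n^{-1}\operatorname{tr}\operatorname{Var}\mathsf D^{\otimes r}f(\mathbf X)+2n^{-2}\psi_0|\mathbf G|^{-1/2}\int\|(\mathbf G^{-1/2})^{\otimes r}\mathsf D^{\otimes r}L\|^2.$$

The order of the pilot needs no differentiation. Set $t_r=n^{-2/(r+d+2)}$, so that $n^{-1}t_r^{-(r+d)/2}=t_r$. The two terms of $\boldsymbol b_{n,r}$ are homogeneous in $\mathbf G$, of degrees $-(r+d)/2$ and $1$. Hence

$$\boldsymbol b_{n,r}(t_r\mathbf A;\boldsymbol v)=t_r\,\boldsymbol b_{1,r}(\mathbf A;\boldsymbol v)\qquad\text{for all }\mathbf A\in\mathcal F.\tag{3}$$

Thus the minimization problem is the same for every $n$, up to scale.

CD take the existence of a minimizer for granted. It can fail: if $\mathsf D^{\otimes r}L(0)=0$, the criterion is positive and homogeneous of degree one. We call $L$ *nondegenerate* (for the given $r$) if $(\boldsymbol u^{\otimes r})^T\mathsf D^{\otimes r}L(0)\neq0$ for every unit vector $\boldsymbol u$. The kernel $\phi$ is nondegenerate, since no even derivative of $e^{-x^2/2}$ vanishes at zero.

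**Theorem 2** *Assume* (L$_r$) *and* (D$_r$), *and let* $\beta=\inf_{\mathbf A\in\mathcal F}\|\boldsymbol b_{1,r}(\mathbf A;\boldsymbol\psi_{r+2})\|$.

(a) *The ideal pilots are exactly the matrices* $\mathbf G_{{\rm AMSE},r}=n^{-2/(r+d+2)}\mathbf A$, *where* $\mathbf A$ *attains this infimum. For each fixed such* $\mathbf A$,

$$\mathrm{MSE}(\mathbf G_{{\rm AMSE},r})=\{\beta^2+o(1)\}\,n^{-4/(r+d+2)}.\tag{4}$$

(b) *If* $L$ *is nondegenerate, these matrices* $\mathbf A$ *form a nonempty compact subset of* $\mathcal F$, *and* (4) *holds even if the choice of* $\mathbf A$ *varies with* $n$.

CD write the numerator of the exponent as $\min\{r+d+2,4\}$, which equals $4$ here.

### 3.3 The normal case

For $f=\phi_{\boldsymbol\Sigma}$ we have $|\chi|^2=e^{-\boldsymbol\omega^T\boldsymbol\Sigma\boldsymbol\omega}$. By (1), $\boldsymbol\psi_r$ then equals $\boldsymbol\psi_r^{\rm NR}(\boldsymbol\Sigma)=\mathsf D^{\otimes r}\phi_{2\boldsymbol\Sigma}(0)$. This is continuous in $\boldsymbol\Sigma$ and homogeneous of degree $-(r+d)/2$. Differentiating the integral (1) for $\boldsymbol\psi_r^{\rm NR}(c\boldsymbol\Sigma)$ at $c=1$ gives $(\operatorname{vec}^T\boldsymbol\Sigma\otimes\mathbf I_{d^r})\boldsymbol\psi_{r+2}=-\frac12(r+d)\boldsymbol\psi_r$. So, for $L=\phi$,

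$$\boldsymbol b_{n,r}(2c\boldsymbol\Sigma;\boldsymbol\psi_{r+2})=\{n^{-1}c^{-(r+d)/2}-\tfrac12(r+d)c\}\boldsymbol\psi_r.$$

This vanishes at $c=[2/\{(r+d)n\}]^{2/(r+d+2)}$, which recovers the normal reference pilot in formula (8) of CD. It also shows that $\beta$ can be zero, so their orders of error are in general upper bounds.

## 4 The two-stage plug-in selector

### 4.1 The method

Let $L=\phi$, as in CD, and let $\mathbf S$ be the sample variance matrix. Their two-stage algorithm is as follows.

1. Set $\boldsymbol v_8=\boldsymbol\psi_8^{\rm NR}(\mathbf S)$.
2. For $r=6$ and then $r=4$, let $\hat{\mathbf G}_r$ minimize $\|\boldsymbol b_{n,r}(\cdot\,;\boldsymbol v_{r+2})\|$ over $\mathcal F$, and set $\boldsymbol v_r=\hat{\boldsymbol\psi}_r(\hat{\mathbf G}_r)$.
3. Let $\hat{\mathbf H}_{\rm PI}$ minimize $P_n(\cdot\,;\boldsymbol v_4)$ over $\mathcal F$.

Ties may be broken in any measurable way.

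### 4.2 Asymptotics

The main theorem holds for every $d\ge1$.

**Theorem 3** *Assume* (D$_4$) *and one of the following.*

(a) $L$ *satisfies* (L$_4$), *and the pilot is an ideal pilot* $\mathbf G_{{\rm AMSE},4}$, *chosen as in either part of Theorem* 2.

(b) $L=\phi$, *the pilot is the data-driven* $\hat{\mathbf G}_4$ *of Sect.* 4.1, *and* $\mathbb E\|\mathbf X\|^2<\infty$.

*Then* $\hat{\mathbf H}_{\rm PI}$ *exists with probability tending to one, and*

$$\frac{\|\hat{\mathbf H}_{\rm PI}-\mathbf H_{\rm AMISE}\|}{\|\mathbf H_{\rm AMISE}\|}=O_P\big(n^{-2/(d+6)}\big).\tag{5}$$

CD express the rate as $\operatorname{vec}(\hat{\mathbf H}_{\rm PI}-\mathbf H_{\rm AMISE})=\mathbf E_n\operatorname{vec}\mathbf H_{\rm AMISE}$, for a matrix $\mathbf E_n$ with entries $O_P(n^{-2/(d+6)})$. This follows from (5) on taking

$$\mathbf E_n=\operatorname{vec}(\hat{\mathbf H}_{\rm PI}-\mathbf H_{\rm AMISE})\operatorname{vec}^T\mathbf H_{\rm AMISE}\big/\|\mathbf H_{\rm AMISE}\|^2.$$

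The moment condition in (b) is used only to make $\mathbf S$ converge. Smoothness cannot replace it.

**Proposition 1** *There is a density satisfying* (D$_r$) *for every* $r$ *such that, for the two-stage selector, the left side of* (5) *does not tend to zero in probability.*

## 5 Concluding remarks

The proof of Theorem 3(b) never requires the rescaled pilot to converge or to be unique. It needs only that the eigenvalues have the right order, because the bound of Lemma 2 holds for all such matrices at once. For the same reason the argument can be iterated. Under the assumptions of Theorem 3(b), it gives (5) with $\ell>2$ stages if $f$ also has continuous, square integrable derivatives up to order $2\ell+2$.

The argument is also unchanged if $\mathbf S$ is replaced by any scatter estimator that converges in probability to a matrix in $\mathcal F$. The moment condition is then not needed.

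## Appendix: Proofs

A reader interested only in the two-stage selector needs just Lemmas 1–3 and the paragraphs that follow Lemma 3.

### Proof of Theorem 1

Put $\boldsymbol g=\mathsf D^{\otimes r}L_{\mathbf G}$, an even function, and let $\mathbf Z$ have density $L$ and be independent of $\mathbf X$. Integration by parts gives

$$\boldsymbol h(\boldsymbol x):=\mathbb E\boldsymbol g(\boldsymbol x-\mathbf X)=\mathbb E\,\mathsf D^{\otimes r}f(\boldsymbol x-\mathbf G^{1/2}\mathbf Z).$$

Expand $\mathsf D^{\otimes r}f$ to second order about $\boldsymbol x$. Its second derivatives are bounded and continuous, so dominated convergence yields

$$\mathbb E\boldsymbol h(\mathbf X)=\boldsymbol\psi_r+\tfrac12m_2(L)(\operatorname{vec}^T\mathbf G\otimes\mathbf I_{d^r})\boldsymbol\psi_{r+2}+o(\operatorname{tr}\mathbf G).$$

The bias formula follows, since $\mathbb E\hat{\boldsymbol\psi}_r(\mathbf G)=n^{-1}\boldsymbol g(0)+(1-n^{-1})\mathbb E\boldsymbol h(\mathbf X)$.

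Counting the pairs of summands that share one or two indices gives

$$\operatorname{Var}\hat{\boldsymbol\psi}_r(\mathbf G)=\frac{4(n-1)(n-2)}{n^3}\operatorname{Var}\boldsymbol h(\mathbf X)+\frac{2(n-1)}{n^3}\operatorname{Var}\boldsymbol g(\mathbf X_1-\mathbf X_2).$$

Here $\operatorname{Var}\boldsymbol h(\mathbf X)\to\operatorname{Var}\mathsf D^{\otimes r}f(\mathbf X)$ by bounded convergence. The density $p$ of $\mathbf X_1-\mathbf X_2$ is bounded and continuous with $p(0)=\psi_0$, and

$$\operatorname{tr}\operatorname{Var}\boldsymbol g(\mathbf X_1-\mathbf X_2)=|\mathbf G|^{-1/2}\int\|(\mathbf G^{-1/2})^{\otimes r}\mathsf D^{\otimes r}L(\boldsymbol z)\|^2p(\mathbf G^{1/2}\boldsymbol z)\,d\boldsymbol z+O(1).$$

Let $\lambda$ be the least eigenvalue of $\mathbf G$. Replacing $p$ by $\psi_0$ changes the integral by $o(\lambda^{-r})$, by dominated convergence. The new integral is at least $\psi_0\lambda^{-r}\min_{\|\boldsymbol u\|=1}\int\{(\boldsymbol u^{\otimes r})^T\mathsf D^{\otimes r}L\}^2$, and this minimum is positive by Plancherel's theorem. So the relative change is $o(1)$. □

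### Proof of Theorem 2

Let $\mathcal F(t,C)$ be the set of matrices in $\mathcal F$ with all eigenvalues in $[t/C,Ct]$.

**Lemma 1 (Location of the pilot)** *Let* $L$ *satisfy* (L$_r$) *and be nondegenerate, and let* $V\subset\mathbb R^{d^{r+2}}$ *be a compact set of definite vectors. There is a constant* $C$ *such that, for all* $n$ *and all* $\boldsymbol v\in V$, *the function* $\|\boldsymbol b_{n,r}(\cdot\,;\boldsymbol v)\|$ *attains its minimum over* $\mathcal F$, *and every minimizer lies in* $\mathcal F(t_r,C)$.

*Proof* By (3) we may take $n=1$. Let $M=\max_{\boldsymbol v\in V}\|\boldsymbol b_{1,r}(\mathbf I_d;\boldsymbol v)\|$. By continuity, it suffices to show that $\|\boldsymbol b_{1,r}(\mathbf A;\boldsymbol v)\|\le M$ confines $\mathbf A$ to a compact subset of $\mathcal F$ that does not depend on $\boldsymbol v\in V$.

Let $\mathbf A$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $\boldsymbol u_1,\dots,\boldsymbol u_d$. The inner product of $\boldsymbol b_{1,r}(\mathbf A;\boldsymbol v)$ with the unit vector $\boldsymbol u_j^{\otimes r}$ is

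$$|\mathbf A|^{-1/2}\lambda_j^{-r/2}(\boldsymbol u_j^{\otimes r})^T\mathsf D^{\otimes r}L(0)+\tfrac12m_2(L)\sum_{l=1}^d\lambda_l(\boldsymbol u_l^{\otimes2}\otimes\boldsymbol u_j^{\otimes r})^T\boldsymbol v.$$

The absolute values of these two terms therefore differ by at most $M$. By nondegeneracy, definiteness and compactness, they lie within constant factors of $|\mathbf A|^{-1/2}\lambda_j^{-r/2}$ and $\lambda_1$, respectively. Taking $j=1$ and $j=d$, we find a constant $c\geq1$ with

$$\lambda_1\le c+c|\mathbf A|^{-1/2}\lambda_1^{-r/2},\qquad |\mathbf A|^{-1/2}\lambda_d^{-r/2}\le c+c\lambda_1.\tag{6}$$

Suppose that $\lambda_1\ge2c$. Then (6) gives

$$|\mathbf A|^{-1/2}\lambda_d^{-r/2}\le2c\lambda_1\le4c^2|\mathbf A|^{-1/2}\lambda_1^{-r/2}.$$

Comparing the outer terms gives $(\lambda_1/\lambda_d)^{r/2}\le4c^2$. The right-hand inequality and $|\mathbf A|\geq\lambda_d^d$ then give

$$\lambda_1^{1+(r+d)/2}\le2c(\lambda_1/\lambda_d)^{d/2}\le 2c(4c^2)^{d/r}.$$

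So $\lambda_1$ is bounded above in every case. By the second inequality in (6), $\lambda_d^{-r/2}\le c(1+\lambda_1)\lambda_1^{d/2}$ is bounded too. □

*Proof of Theorem 2* The description of the minimizers is (3). Under nondegeneracy, Lemma 1 with $V=\{\boldsymbol\psi_{r+2}\}$ gives existence and compactness. In both parts, then, $\mathbf G=t_r\mathbf A$ with $\mathbf A$ in a compact subset of $\mathcal F$. By Theorem 1 and (3), the bias has norm $\beta t_r+o(t_r)$. The trace of the variance is

$$O\big(n^{-1}+n^{-2}t_r^{-r-d/2}\big)=O\big(t_r^{(r+d+2)/2}+t_r^{2+d/2}\big)=o(t_r^2).$$

This proves (4). □

### Proof of Theorem 3

**Lemma 2 (Uniform error bound)** *Let* $L=\phi$, *and let* $f$ *have continuous, square integrable derivatives of orders* $0,\dots,r$. *For every* $C\ge1$,

$$\mathbb E\sup_{\mathbf G\in\mathcal F(t_r,C)}\|\hat{\boldsymbol\psi}_r(\mathbf G)-\boldsymbol\psi_r\|=O(t_r).$$

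*Proof* Fix $\boldsymbol\omega\ne0$, and put $s=t_r\|\boldsymbol\omega\|^2$ and $\delta=\chi_n-\chi$. Then $\mathbb E|\delta|^2=(1-|\chi|^2)/n\le1/n$, and

$$\big||\chi_n|^2-|\chi|^2\big|\le2|\chi||\delta|+|\delta|^2\le s|\chi|^2+(1+s^{-1})|\delta|^2.$$

For $\mathbf G\in\mathcal F(t_r,C)$ we have $s/C\le\boldsymbol\omega^T\mathbf G\boldsymbol\omega\le Cs$. Since $1-e^{-x}\le x$, it follows that

$$\big|e^{-\boldsymbol\omega^T\mathbf G\boldsymbol\omega/2}|\chi_n|^2-|\chi|^2\big|\le(1+C/2)\,s|\chi|^2+(1+s^{-1})e^{-s/(2C)}|\delta|^2.$$

The right side does not involve $\mathbf G$. Multiply by $\|\boldsymbol\omega\|^r$, integrate and take expectations, substituting $\boldsymbol z=t_r^{1/2}\boldsymbol\omega$ in the last term. By (1) and (2), the expected supremum is at most

$$(1+C/2)\,t_r\int\|\boldsymbol\omega\|^{r+2}|\chi|^2d\boldsymbol\omega+n^{-1}t_r^{-(r+d)/2}\int(\|\boldsymbol z\|^r+\|\boldsymbol z\|^{r-2})e^{-\|\boldsymbol z\|^2/(2C)}d\boldsymbol z.$$

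The first integral is finite by Plancherel's theorem, because $r+2\le2r$. The second is finite as well, and $n^{-1}t_r^{-(r+d)/2}=t_r$. □

**Lemma 3 (Stability of the minimizer)** *Assume* (D$_4$). *There is a constant* $\kappa>0$, *depending only on* $f$, *with the following property for every* $n$. *If* $\|\boldsymbol v-\boldsymbol\psi_4\|\le\kappa$, *then* $P_n(\cdot\,;\boldsymbol v)$ *attains its minimum over* $\mathcal F$, *and every minimizer* $\hat{\mathbf H}$ *satisfies*

$$\|\hat{\mathbf H}-\mathbf H_{\rm AMISE}\|\le\kappa^{-1}\|\boldsymbol v-\boldsymbol\psi_4\|\,\|\mathbf H_{\rm AMISE}\|.$$

*Proof* On symmetric matrices, define the symmetric bilinear form

$$q_{\boldsymbol v}(\mathbf A,\mathbf B)=\tfrac12(\operatorname{vec}\mathbf A\otimes\operatorname{vec}\mathbf B+\operatorname{vec}\mathbf B\otimes\operatorname{vec}\mathbf A)^T\boldsymbol v.$$

It is linear in $\boldsymbol v$, and $|q_{\boldsymbol v}(\mathbf A,\mathbf B)|\le\|\boldsymbol v\|\|\mathbf A\|\|\mathbf B\|$. By (1),

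$$q_{\boldsymbol\psi_4}(\mathbf A,\mathbf A)=(2\pi)^{-d}\int(\boldsymbol\omega^T\mathbf A\boldsymbol\omega)^2|\chi|^2d\boldsymbol\omega>0\quad\text{for }\mathbf A\ne0.$$

Let $2\kappa$ be the minimum of this expression over $\|\mathbf A\|=1$. For $\|\boldsymbol v-\boldsymbol\psi_4\|\le\kappa$ we then have $q_{\boldsymbol v}(\mathbf A,\mathbf A)\ge\kappa\|\mathbf A\|^2$.

The criterion $P_n(\mathbf H;\boldsymbol v)$ is a positive multiple of $a|\mathbf H|^{-1/2}+\frac12q_{\boldsymbol v}(\mathbf H,\mathbf H)$, where $a>0$ does not depend on $\boldsymbol v$. It tends to infinity as $|\mathbf H|\to0$ or $\|\mathbf H\|\to\infty$, so it attains its minimum.

Let $\mathbf H$ and $\hat{\mathbf H}$ be minimizers for $\boldsymbol\psi_4$ and $\boldsymbol v$, and put $\boldsymbol\Delta=\hat{\mathbf H}-\mathbf H$. The function

$$\gamma(s)=a|\mathbf H+s\boldsymbol\Delta|^{-1/2}=a(2\pi)^{-d/2}\int e^{-\boldsymbol x^T(\mathbf H+s\boldsymbol\Delta)\boldsymbol x/2}d\boldsymbol x$$

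is convex on $[0,1]$, because the integrand is convex in $s$. Both minimizers are stationary points, since $\mathcal F$ is open in the symmetric matrices. Hence

$$q_{\boldsymbol v}(\hat{\mathbf H},\boldsymbol\Delta)=-\gamma'(1)\le-\gamma'(0)=q_{\boldsymbol\psi_4}(\mathbf H,\boldsymbol\Delta).$$

Subtracting $q_{\boldsymbol v}(\mathbf H,\boldsymbol\Delta)$ gives

$$\kappa\|\boldsymbol\Delta\|^2\le q_{\boldsymbol v}(\boldsymbol\Delta,\boldsymbol\Delta)\le q_{\boldsymbol\psi_4-\boldsymbol v}(\mathbf H,\boldsymbol\Delta)\le\|\boldsymbol v-\boldsymbol\psi_4\|\|\mathbf H\|\|\boldsymbol\Delta\|.$$

This is the required bound. With $\boldsymbol v=\boldsymbol\psi_4$ it also shows that $\mathbf H_{\rm AMISE}$ is unique. □

*Proof of Theorem 3* Since $t_4=n^{-2/(d+6)}$, Lemma 3 reduces the theorem to showing that $\boldsymbol\psi_4$ is estimated with error $O_P(t_4)$. In case (a) this follows from (4) and Markov's inequality.

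In case (b), let $r\in\{6,4\}$, and suppose that $\boldsymbol v_{r+2}$ converges in probability to a definite vector. With probability tending to one it then lies in a fixed closed ball of definite vectors. On that event, Lemma 1 shows that $\hat{\mathbf G}_r$ exists and belongs to $\mathcal F(t_r,C)$ for a fixed $C$. Lemma 2 applies under (D$_4$), and with Markov's inequality it gives

$$\boldsymbol v_r-\boldsymbol\psi_r=O_P(t_r).\tag{7}$$

By the law of large numbers $\mathbf S\to\boldsymbol\Sigma=\operatorname{Var}\mathbf X$, which lies in $\mathcal F$ because $\mathbf X$ has a density. So $\boldsymbol v_8$ converges to the definite vector $\boldsymbol\psi_8^{\rm NR}(\boldsymbol\Sigma)$, and (7) holds for $r=6$. Then $\boldsymbol v_6$ converges to the definite vector $\boldsymbol\psi_6$, and (7) holds for $r=4$. □

### Proof of Proposition 1

Fix $n>d$. Up to translation, the samples with $\mathbf S\in\mathcal F(1,2)$ form a compact set. On this set Lemma 1 confines $\hat{\mathbf G}_6$ to a compact subset of $\mathcal F$. By (2) and $\chi_n(0)=1$, the vector $\boldsymbol v_6$ then lies in a compact set of definite vectors. A second use of Lemma 1 confines $\hat{\mathbf G}_4$, so $\|\boldsymbol v_4\|\le C_n$ for a constant depending only on $n$ and $d$. Multiplying the data by $\tau>0$ multiplies the minimizing pilots by $\tau^2$ and $\boldsymbol v_r$ by $\tau^{-d-r}$. Hence

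$$\|\boldsymbol v_4\|\le C_n\tau^{-d-4}\quad\text{whenever }\mathbf S\in\mathcal F(\tau^2,2).\tag{8}$$

Take $f=\sum_{k\ge1}p_k\phi_{\sigma_k^2\mathbf I_d}$, with $p_k\propto2^{-k^2}$ and $1\le\sigma_1\le\sigma_2\le\cdots$. This density satisfies every (D$_r$). Put $n_k=2^{k^2+k}$ and $\tau_k^2=p_k\sigma_k^2$. Choose the $\sigma_k$ recursively, so large that $\tau_k/\sigma_{k-1}\to\infty$ and $C_{n_k}\tau_k^{-d-4}\to0$.

Consider a sample of size $n_k$. With probability tending to one it has no observation from a component beyond the $k$th, because $n_k\sum_{j>k}p_j\to0$. The $k$th component supplies $\{1+o_P(1)\}n_kp_k$ observations, and $n_kp_k\to\infty$. These contribute $\tau_k^2\{\mathbf I_d+o_P(1)\}$ to $n_k^{-1}\sum_j\mathbf X_j\mathbf X_j^T$, while the earlier components contribute $O_P(\sigma_{k-1}^2)$. The sample mean is $O_P(\tau_kn_k^{-1/2})$. Thus $\tau_k^{-2}\mathbf S\to\mathbf I_d$, and (8) gives $\boldsymbol v_4\to0$, both in probability along $n_k$.

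If $\mathbf H$ minimizes $P_n(\cdot\,;\boldsymbol v)$, then differentiating $P_n(s\mathbf H;\boldsymbol v)$ at $s=1$ shows that $\mathbf A=n^{2/(d+4)}\mathbf H$ satisfies

$$|\mathbf A|^{1/2}(\operatorname{vec}^T\mathbf A)^{\otimes2}\boldsymbol v=dR(K)/m_2(K)^2.$$

Therefore $n^{2/(d+4)}\|\hat{\mathbf H}_{\rm PI}\|\to\infty$ in probability along $n_k$. On the other hand, $n^{2/(d+4)}\mathbf H_{\rm AMISE}$ does not depend on $n$, because $P_n(n^{-2/(d+4)}\mathbf A;\boldsymbol\psi_4)=n^{-4/(d+4)}P_1(\mathbf A;\boldsymbol\psi_4)$. So the relative error diverges along $n_k$. □

## References

Bonnans JF, Shapiro A (2000) Perturbation analysis of optimization problems. Springer, New York

Chacón JE, Duong T (2010) Multivariate plug-in bandwidth selection with unconstrained pilot bandwidth matrices. Test 19:375–398

Chacón JE, Duong T (2013) Data-driven density derivative estimation, with applications to nonparametric clustering and bump hunting. Electron J Stat 7:499–532. arXiv:1204.6160

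Chacón JE, Duong T (2018) Multivariate kernel smoothing and its applications. Chapman & Hall/CRC, Boca Raton

Chacón JE, Duong T, Wand MP (2011) Asymptotics for general multivariate kernel density derivative estimators. Stat Sin 21:807–840

Chacón JE, Tenreiro C (2012) Exact and asymptotically optimal bandwidths for kernel estimation of density functionals. Methodol Comput Appl Probab 14:523–548

Chiu ST (1991) Bandwidth selection for kernel density estimation. Ann Stat 19:1883–1905

Chiu ST (1996) A comparative review of bandwidth selection for kernel density estimation. Stat Sin 6:129–145

Duong T, Hazelton ML (2003) Plug-in bandwidth matrices for bivariate kernel density estimation. J Nonparametr Stat 15:17–30

Duong T, Hazelton ML (2005) Convergence rates for unconstrained bandwidth matrix selectors in multivariate kernel density estimation. J Multivar Anal 93:417–433

Hoeffding W (1948) A class of statistics with asymptotically normal distribution. Ann Math Stat 19:293–325

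Jones MC, Sheather SJ (1991) Using nonstochastic terms to advantage in kernel-based estimation of integrated squared density derivatives. Stat Probab Lett 11:511–514

Sheather SJ, Jones MC (1991) A reliable data-based bandwidth selection method for kernel density estimation. J R Stat Soc Ser B 53:683–690

Tenreiro C (2003) On the asymptotic normality of multistage integrated density derivatives kernel estimators. Stat Probab Lett 64:311–322

Wand MP, Jones MC (1994) Multivariate plug-in bandwidth selection. Comput Stat 9:97–117

Wu TJ, Tsai MH (2004) Root $n$ bandwidths selectors in multivariate kernel density estimation. Probab Theory Relat Fields 129:537–558
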